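# Transformers Provably Learn Sparse Token Selection from a Few Repeated Examples While One-Pass Training Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer whose width is logarithmic in the context length $T$ can select and average $q$ tokens. Wang, Wei, Hsu and Lee proved that gradient descent on the population loss finds such a transformer, and asked how many examples training needs. We show that the answer depends exponentially on whether examples are reused. For tokens of polylogarithmic dimension and an identity value map, two gradient steps on one batch of $O(q\log^4T)$ examples learn the task. Constant-step SGD that repeats each example also succeeds with $\mathrm{polylog}(T)$ examples and steps. If every example is used once, then sign-symmetric gradient training needs $T/\mathrm{polylog}(T)$ examples, for every loss and every architecture of polylogarithmic size and precision. This lower bound uses no hardness assumption. Fully-connected networks need $\Omega(T)$ examples even with reuse.

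## 1 Introduction

Attention lets a small model retrieve a few relevant tokens from a long context. Sanford, Hsu and Telgarsky [1] isolated this ability in a sparse averaging task. On contexts of length $T$, one attention layer solves it with width logarithmic in $T$, whereas a fully-connected network (FCN) needs width linear in $T$. Wang, Wei, Hsu and Lee [2] studied the single-query version, called *sparse token selection*, and proved that gradient descent (GD) finds the narrow solution.

Their theorem assumes exact population gradients, and the first open problem they list is to obtain a sample complexity bound. An empirical risk minimizer needs only $\mathrm{polylog}(T)$ examples [3], but it is unclear whether gradient descent can find one. An untrained attention layer gives each relevant token weight $1/T$, so the useful part of its gradient is buried in noise from the other tokens. This suggests the following question.

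> *Q: Can gradient-based training learn token selection from as few examples as the size of the transformer suggests?*

We prove that it can if examples are reused, and that it cannot otherwise. For constant accuracy and polylogarithmic token dimension $d$, the results are as follows.

| Learner | Number of examples |
|---|---|
| One-layer transformer, each example used twice | $O(q\log^4T)$ suffice |
| Any architecture of polylogarithmic size, each example used once | $T/\mathrm{polylog}(T)$ are necessary |
| FCN of any size, any number of passes | $\Omega(Td/q)$ are necessary |

The gap arises because the forward pass does not see the label. On a fresh example, the model summarizes the context before it has any clue about which tokens matter. A gradient step, however, writes the label into the key-query matrix. When the example returns, attention finds the relevant tokens by comparing their *content* with the stored label. The next gradient then shows how their *positions* relate to the query. In this way the model learns the general rule by first memorizing. The memorization takes place in a block of the key-query matrix that remains exactly zero in the population analysis of [2].

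### 1.1 Our contributions

**Repeated examples give polylogarithmic sample complexity.** Two GD steps from zero on a single batch learn the task (Theorem 1). Finely tuned step sizes are not essential: SGD with any sufficiently small constant step also succeeds when it repeats each example (Theorem 2). All training contexts have the full length $T$.

**One-pass training needs exponentially more examples.** For a model with $P$ parameters trained on $n$ fresh examples, we prove $nP\gtrsim T/(pqd)$, where $p$ is the bit precision (Theorem 3 and Corollary 1). The bound covers any depth, loss, batch size and step-size schedule, and optimizers such as SGD and Adam.

**The separation from FCNs extends to sample size, with length generalization.** FCNs need $\Omega(Td/q)$ examples regardless of reuse (Proposition 1). The two-step transformer can be made accurate on all lengths from $T$ to $T_{\max}$ at a cost polylogarithmic in $T_{\max}$ (Corollary 2).

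### 1.2 Related works

**Learning token selection.** Our starting point is the population analysis of [2]. Zhang, Zhao, Gu and Cao [4] prove GD guarantees for a wider class of teacher models. On the statistical side, Edelman et al. [5] give generalization bounds logarithmic in the context length. Mousavi-Hosseini et al. [3] separate transformers from FCNs in sample complexity through empirical risk minimization, and leave optimization open. Vural et al. [6] analyze three finite-sample gradient steps on a related recall task, with requirements that grow polynomially in the length. They prove a lower bound for methods that observe noisy attention outputs at initialization, and ask for stronger lower bounds on gradient-based training.

**Reusing data.** Batch reuse lets two-layer networks beat the information exponent of single- and multi-index models [7, 8, 9]. These works are the closest in spirit to ours. There, reuse implicitly transforms the label, and comparable gains can be obtained in one pass by changing the loss [10]. Theorem 3 rules out such a substitute for token selection. Repetition has been observed to help transformers [11], and Zucchet et al. [12] show how repeated tokens speed up the emergence of sparse attention. Taking consecutive steps on the same data is known as data echoing [13]. Our proofs use the view of weight matrices as associative memories written by gradients [14].

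**Learning under information constraints.** Theorem 3 belongs with lower bounds for learners that extract few bits from each example [15, 16]. Here the bits must also be extracted before the label is seen. The proof combines the standard information bound for the index problem with a chain inequality for Hellinger distance [17, 18]. It is consistent with the universality of SGD [19], whose simulations use models large enough to store examples. The FCN bound is a symmetry argument in the style of [20], and is close to a bound in [3].

### 1.3 Outline of this paper

Section 2 defines the task, model and learners. Section 3 states the results and explains the arguments. Complete proofs and a discussion of limitations are in the appendices.

## 2 Settings

**Notations:** We write $L=\log T$, and $\|\cdot\|$ for the Euclidean or operator norm. The letters $C,c$ and the notation $O(\cdot)$ refer to absolute constants, and $C_0$ is a sufficiently large absolute constant. In the positive results, $T$ exceeds an absolute constant.

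### 2.1 Sparse token selection

As in [2], the tokens $x_1,\dots,x_T\sim\mathcal N(0,I_d)$ are independent, and $y$ is a uniform $q$-subset of $[T]$. The label is
$$b=\frac1q\sum_{i\in y}x_i .$$
We call the tokens in $y$ *selected* and the others *background*.

### 2.2 Stochastic positional encoding

Each example has its own independent uniform encodings $e_1,\dots,e_T\in\{\pm1\}^d$, which are kept when the example is reused. The query is the unit vector
$$v=\frac1{\sqrt d}\,\mathrm{sign}\Big(\sum_{i\in y}e_i\Big),$$
where ties are broken by independent fair coins. Put $z_j=(x_j,e_j)\in\mathbb R^{2d}$, and let $X$ and $Z$ have columns $x_j$ and $z_j$. An example is the triple $(Z,v,b)$. The error of a predictor $F$ is
$$\mathrm{err}_T(F)=\frac qd\,\mathbb E\|F(Z,v)-b\|^2,$$
so the zero predictor has error $1$.

Compared with [2], the encodings are scaled to match the tokens, and a majority vote replaces the matrix inverse that defines their query. We do not average the model's output over encodings.

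### 2.3 One-layer transformer architecture

We use the reparameterized transformer of [2], with a query token of zero content and the value matrix fixed to $[I_d\ \ 0]$:
$$f_W(Z,v)=X\,\mathrm{softmax}(Z^\top Wv),\qquad W=\begin{bmatrix}A\\B\end{bmatrix}\in\mathbb R^{2d\times d}.$$
The block $A$ scores contents and the block $B$ scores positions. Both start at zero and share a step size. The loss on one example is $\ell(W)=\frac12\|f_W(Z,v)-b\|^2$. We write $\mathrm{err}_T(W)$ for $\mathrm{err}_T(f_W)$.

### 2.4 One-pass learners

**Definition 1.** A *one-pass learner of bandwidth $M$* runs for $n$ rounds. In round $t$ it chooses a measurable map $\phi_t$ from inputs to $\{0,1\}^M$, using its random seed and all past observations. It then observes $\phi_t(Z,v)$, $v$ and $b$ for a fresh example. At the end it outputs any predictor. Its memory and running time are unrestricted.

Consider any differentiable model $f_\theta(Z,v)\in\mathbb R^d$ with $P$ parameters. The gradient of any loss of the prediction and label is determined by $b$, $f_\theta$ and the Jacobian $\partial_\theta f_\theta$. A *$p$-bit gradient method* accesses examples only through the label and $p$-bit roundings of the entries of the other two quantities. If it evaluates each example once, it is a one-pass learner with
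$$M=pd(P+1).$$

A lower bound must exclude models initialized at the solution. For $\sigma\in\{\pm1\}^d$, let $\mathcal D_\sigma$ be the task in which the query is presented as $\sigma\odot v$, and let $\mathrm{err}^\sigma_T$ be the corresponding error.

**Definition 2.** A learner is *sign-symmetric* if the law of $\mathrm{err}_T^\sigma$ after training on $\mathcal D_\sigma$ does not depend on $\sigma$.

For example, suppose the model reads the query only through a product $Uv$, where the trainable matrix $U$ is used nowhere else. Suppose $U$ starts at zero, or with independent symmetric entries drawn independently of the other parameters. SGD, momentum, weight decay and Adam all commute with flipping the signs of columns of $U$, so the resulting learner is sign-symmetric. This includes the transformer of Section 2.3, with $U=W$.

## 3 Main results

### 3.1 Warm-up: two steps on one batch

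**Theorem 1 (Two gradient steps).** *Let $\epsilon\in(0,1)$, $n\ge C_0qL^4/\epsilon$ and $C_0qn\le d\le T^{1/10}$. Starting from $W_0=0$, take two GD steps on the sum of the losses of the same $n$ examples, with step sizes*
$$\eta_1=\frac qd\log\frac Tq,\qquad \eta_2=\frac{90q^2L}{nd}.$$
*With probability at least $1-T^{-1/4}$, we have $\mathrm{err}_T(W_2)\le\epsilon$.*

The proof, in Appendix D, follows two scalars. Let $\kappa$ be the expected absolute value of the average of $q$ independent signs. Comparing second and fourth moments gives $1/(3q)\le\kappa^2\le1/q$. Define
$$m(W)=\frac{\kappa\,\mathrm{tr}B}{\sqrt d},\qquad \nu(W)=\frac{\|W\|_F}{\sqrt d}.$$
On a fresh example, $m$ is the mean score of a selected token, and $\nu$ controls the fluctuations of all scores.

**Lemma 1 (Test error).** *If $C_0q^2L\le d\le T^{1/10}$ and $\nu(W)L\le c$, then*
$$\mathrm{err}_T(W)\le C\Big(\nu(W)^2L^2+\big(Te^{-m(W)}/q\big)^2+qT^{-1/4}\Big).$$

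Let $s_j$ be the attention weights on an example, and put
$$s_0=\sum_{j\notin y}s_j,\qquad \rho_i=\frac1q-s_i\quad(i\in y),\qquad \bar\rho=\sum_{i\in y}s_i\rho_i .$$
Lemma 3 in Appendix A shows that, while the background scores are small,
$$-\nabla\ell(W)\approx\Big[\underbrace{s_0\sum_{i\in y}\rho_i\,(x_i,0)}_{\text{storage}}+\underbrace{d\sum_{i\in y}s_i(\rho_i-\bar\rho)\,z_i}_{\text{selection}}\Big]v^\top. \tag{1}$$

At $W=0$, the selection term is negligible and the storage term is essentially $(b,0)$. The first step therefore stores each label in $A$ under its query. On the second visit, the selected tokens hold half of the attention, and the selection term dominates. Each example now adds a positive amount to $\mathrm{tr}B$. These amounts add linearly in $n$, while $\|W\|_F$ grows like $\sqrt n$, so Lemma 1 applies.

### 3.2 Constant-step SGD with repeated examples

Theorem 1 calibrates its first step to make the attention neither uniform nor saturated. Small steps pass through this regime automatically. In *$R$-fold SGD*, we start at $W=0$, draw an example, take $R$ gradient steps on its loss with step size $\eta$, and move to a fresh example. Let $W^{(k)}$ be the matrix after $k$ examples.

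**Theorem 2 (Constant step size).** *Let $\epsilon\in(0,1)$ and $\Lambda\ge qL/\epsilon$, and suppose $\Lambda^{100}\le d\le T^{1/10}$. Choose any $0<\eta\le\Lambda^{-10}d^{-2}$, and let $R=\lceil\Lambda^{12}/(\eta d)\rceil$. With probability at least $1-T^{-1/4}$, $R$-fold SGD satisfies*
$$\mathrm{err}_T(W^{(k)})\le\epsilon\qquad\text{for every }24dL\le k\le d\Lambda^2 .$$

When $d$ and $1/\eta$ are polylogarithmic in $T$, so are the numbers of parameters, examples and gradient steps. The exponents are not optimized.

We sketch the proof, which is in Appendix E. On one example, the score of a selected token is approximately $m+H_i+G_i$. Here $H_i$ and $G_i$ accumulate the two terms of (1):
$$\Delta H_i=\eta d\,s_0\rho_i,\qquad \Delta G_i\approx2\eta d^2s_i(\rho_i-\bar\rho).$$
Only $G_i$ contributes to $m$ for later examples. Storage raises the score until it is near $\log(T/q)$. An energy estimate shows that $H_i$ barely moves afterwards. Yet the example ends up fitted, which requires a larger score, so the difference must come from $G_i$. Each example therefore adds $\Omega(1/d)$ to $m$ until $m$ is large enough, while $\nu$ stays small.

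### 3.3 Sample complexity separation

**Theorem 3 (One-pass lower bound).** *Let $q,d\le T$ and $n,M\ge1$, and let $\sigma$ be uniform. If a one-pass learner of bandwidth $M$ outputs $F$ after $n$ examples from $\mathcal D_\sigma$, then*
$$\mathbb E\big(1-\mathrm{err}_T^\sigma(F)\big)_+\le\frac5d+6\sqrt{\frac{nqM}{T}}.$$
*For a sign-symmetric learner, the same bound holds on the original task.*

If $\sigma$ is unknown, the query does not reveal which tokens are selected. An $M$-bit summary of the context then carries only $O(qM/T)$ information about those tokens, and revealing the label afterwards cannot recover what was discarded. Appendix C shows that these amounts add up over adaptive rounds.

**Corollary 1.** *Let $d\ge40$. A sign-symmetric $p$-bit gradient method that uses each of $n$ examples once, and reaches error at most $1/2$ with probability at least $1/2$, must satisfy $nP\ge cT/(pqd)$.*

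Indeed, the left side in Theorem 3 is then at least $1/4$, and $M\le2pdP$.

Take constant $q$, $\epsilon=1/2$ and $d=\Theta(\log^4T)$. Theorem 1 uses $O(\log^4T)$ examples, while one-pass training of the same model needs $T/\mathrm{polylog}(T)$. Both sides of this comparison hold at polylogarithmic precision (Appendix B).

Reuse does not rescue FCNs.

**Proposition 1.** *Consider a differentiable model $g_\theta(U\,\mathrm{vec}X,e_1,\dots,e_T,v)$. Suppose $U$ starts with i.i.d. centered Gaussian entries, independent of the other parameters. After any number of SGD steps on minibatches from $n$ examples, the expected error is at least $1-nq/(Td)$.*

### 3.4 Length generalization

**Corollary 2.** *Let $T_{\max}\ge T$, and replace $L$ by $\log T_{\max}$ in the conditions on $n$ and in $\eta_2$ in Theorem 1. Train only at length $T$. With probability at least $1-T^{-1/4}$, we have $\mathrm{err}_{T'}(W_2)\le\epsilon$ for every $T'\in[T,T_{\max}]$.*

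The reason is that $m$ and $\nu$ do not depend on the test length. Appendix D proves the corollary together with Theorem 1.

## 4 Conclusion

A gradient-trained transformer can learn token selection from exponentially fewer examples than an FCN. For small models and sign-symmetric training, this requires seeing examples more than once. The transformer uses the first visit to memorize the label, which lets it locate the relevant tokens on later visits.

Several questions remain. Does the same gain hold for ordinary shuffled epochs? How small can the token dimension be? Can the value map also be learned from zero with polylogarithmically many examples?

## Appendix A. Backgrounds and preliminaries

Throughout this appendix, $C_0q^2L\le d\le T^{1/10}$. Besides the Hoeffding and Bernstein inequalities, we use two facts about independent standard Gaussian or Rademacher entries [21].

- **Hanson–Wright.** For such a vector $\xi$, a fixed matrix $S$ and $t\ge1$, we have $|\xi^\top S\xi-\mathrm{tr}S|\le Ct\|S\|_F$ with probability at least $1-2e^{-t}$.
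- **Operator norm.** Such a $d\times n$ matrix has norm at most $\sqrt d+C(\sqrt n+t)$ with probability at least $1-2e^{-t^2}$.

### A.1 Typical examples

Write $\widehat{\mathbb E}$ for the uniform average over the background tokens.

**Lemma 2.** *Fix $W$, and put $m=m(W)$, $\nu=\nu(W)$ and $u=Wv$. With probability at least $1-T^{-1/2}$, a fresh example satisfies the following conditions, in which case we call it typical for $W$.*

- **(T1)** *For all $i,j\in[T]$, both $\langle x_i,x_j\rangle$ and $\langle e_i,e_j\rangle$ equal $d\,\mathbf 1\{i=j\}+O(\sqrt{dL})$. For $i\in y$, $\langle e_i,v\rangle=\kappa\sqrt d+O(\sqrt L)$.*
- **(T2)** *$\|\widehat{\mathbb E}z\|\le1/d$, $\|\widehat{\mathbb E}zz^\top-I\|\le1/d$, and $\widehat{\mathbb E}\langle z,\theta\rangle^4\le4$ for all unit vectors $\theta$.*
- **(T3)** *$\|u\|\le C\nu\sqrt L$. For all $j\in[T]$, $\langle(x_j,0),u\rangle=O(\nu L)$ and $\langle z_j,u\rangle=m\,\mathbf 1\{j\in y\}+O(\nu L)$.*

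*Proof.* The vector $\sqrt d\,v$ is uniform on the cube. Given $(v,y)$, each $e_j$ has independent coordinates. Its conditional mean is $\kappa\sqrt d\,v$ if $j\in y$, and zero otherwise. Hoeffding's and Bernstein's inequalities and a union bound give (T1) with failure probability at most $1/T$.

Hanson–Wright gives $\|Wv\|^2\le CL\nu^2$ and $v^\top Bv=\mathrm{tr}B/d+O(L\|B\|_F/d)$. The second estimate says that the conditional mean of a selected score is $m+O(\nu L)$. Given $(v,y)$, each inner product in (T3) is within $C\|u\|\sqrt L$ of its conditional mean, except with probability $T^{-3}$. So (T3) fails with probability at most $1/T$.

For $k\in\{1,2,4\}$, independence gives
$$\mathbb E\big\|\widehat{\mathbb E}z^{\otimes k}-\mathbb Ez^{\otimes k}\big\|_F^2\le Cd^k/T.$$
Apply Chebyshev's inequality with threshold $1/d$ for $k=1,2$ and threshold $1$ for $k=4$. Since $\mathbb E\langle z,\theta\rangle^4\le3$, condition (T2) fails with probability at most $Cd^4/T\le CT^{-3/5}$. ∎

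Under (T1), all $\|z_j\|\le C\sqrt d$, and for every $\alpha\in\mathbb R^y$,
$$\Big\|\sum_{i\in y}\alpha_ix_i\Big\|^2=d\|\alpha\|^2\big(1+O(q\sqrt{L/d})\big). \tag{2}$$
The same holds for the vectors $z_i$, with leading factor $2d$.

### A.2 The gradient on one example

The loss depends on $W$ only through $u=Wv$. With $f=f_W(Z,v)$ and $r=b-f$, differentiation gives
$$-\nabla\ell(W)=g(u)v^\top,\qquad g(u)=\sum_{j=1}^Tc_jz_j,\qquad c_j=s_j\langle x_j-f,r\rangle .$$
From now on, sums over $i$ range over $y$.

**Lemma 3.** *Assume (T1) and (T2). The map $g$ is $Cd^2$-Lipschitz on $\mathbb R^{2d}$. Suppose also that $\|u\|\le\zeta$ with $1/d\le\zeta\le1$, and that $|\langle z_j,u\rangle|\le1$ for all $j\notin y$. Then*
$$\Big\|r-\sum_i\rho_ix_i\Big\|\le C\zeta s_0,\qquad \Big|\sum_ic_i\Big|\le Cds_0, \tag{3}$$
$$c_i=ds_i\big(\rho_i-\bar\rho+O(\sqrt{L/d})\big)\qquad(i\in y), \tag{4}$$
$$\Big\|g(u)-\sum_ic_iz_i-s_0\sum_i\rho_i(x_i,0)\Big\|\le C\zeta\Big(\sqrt d+\sum_i|c_i|\Big). \tag{5}$$

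*Proof.* Along a unit direction in $u$, each score has derivative at most $C\sqrt d$. Hence $\|f'\|\le Cd$ and $\|f''\|\le Cd^{3/2}$. Since $\|r\|\le C\sqrt d$, the Hessian of the loss has norm at most $Cd^2$.

For $j\notin y$, put $\omega_j=e^{\langle z_j,u\rangle}/\widehat{\mathbb E}e^{\langle z,u\rangle}$. The background scores lie in $[-1,1]$, so
$$\widehat{\mathbb E}(\omega-1)^2\le C\,\widehat{\mathbb E}\langle z,u\rangle^2\le C\zeta^2 .$$
Let $\mu=\widehat{\mathbb E}\,\omega z$ and $\Gamma=\widehat{\mathbb E}\,\omega zz^\top-\mu\mu^\top$. Cauchy–Schwarz and (T2) give $\|\mu\|\le C\zeta$ and $\|\Gamma-I\|\le C\zeta$.

Let $\mu_x$ be the first $d$ coordinates of $\mu$. Then
$$f=\sum_is_ix_i+s_0\mu_x,\qquad r=\sum_i\rho_ix_i-s_0\mu_x.$$
All $T$ coefficients $c_j$ sum to zero, so $\sum_ic_i=s_0\langle f-\mu_x,r\rangle$. This proves (3).

By (T1) and $\|\rho\|_1\le2$, we have $\langle x_i,r\rangle=d\rho_i+O(\sqrt{dL})$ and $\langle f,r\rangle=d\bar\rho+O(\sqrt{dL})$. This proves (4).

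Finally, subtracting $\mu$ from every $z_j$ leaves $\sum_jc_jz_j$ unchanged, and gives the identity
$$g(u)=\sum_ic_i(z_i-\mu)+s_0\,\Gamma\,(r,0).$$
The bounds on $\mu$, $\Gamma$ and $r$ now give (5). ∎

### A.3 Proof of Lemma 1

Consider a typical test example. By (T3), the weights of any two selected tokens have ratio $1+O(\nu L)$, and $s_0\le CTe^{-m}/q$. Hence $|\rho_i|\le C(\nu L+s_0)/q$. Equations (2) and (3), with $\zeta=1$, give
$$\frac qd\|r\|^2\le C(\nu L+s_0)^2.$$
On any example, $\|r\|\le2\max_j\|x_j\|$, and $\mathbb E\max_j\|x_j\|^4\le Cd^2$ because $d\ge L$. By Cauchy–Schwarz, atypical examples contribute at most $CqT^{-1/4}$ to the error. ∎

## Appendix B. Limitation and discussion

**The value matrix.** We fix the value matrix, whereas [2] trains it from zero. Our mechanism needs the stored label to be aligned with the token coordinates. Theorem 3 applies to the same fixed-value model, so this choice does not account for the separation.

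**Token dimension and repetition.** The positive results need $d$ to be at least polylogarithmic in $T$, so that inner products with the label identify the selected tokens. They cover one reused batch or consecutive repeats. We do not analyze shuffled epochs, and the results are asymptotic.

**Scope of the lower bound.** Theorem 3 assumes finite bandwidth and that the label is not an input to the forward pass. Architectures that tie query and key weights need not be sign-symmetric. For them, the bound holds on average over $\sigma$.

**Precision.** Theorems 1 and 2 also hold for $p$-bit gradient methods. Under (T1), outputs and Jacobian entries are bounded by $Cd$, and each example's gradient is $Cd^2$-Lipschitz. Step sizes are at most $1$ and batches have at most $d$ examples. A rounding error therefore grows by a factor of at most $\mathrm{poly}(d)$ per step. For $S$ steps, $p=O(S\log T)$ bits keep the final matrix within $1/T$ of the exact iterate in Frobenius norm. This changes $m$ and $\nu$ by at most $1/T$, which the applications of Lemma 1 absorb. When $S$ is polylogarithmic, so is $p$.

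## Appendix C. Lower bounds

### C.1 A chain inequality

The next lemma is a version of the Hellinger chain inequalities in [17, 18]. We include a proof for completeness.

**Lemma 4.** *Let $\mathsf P,\mathsf Q$ be laws of $(O_0,\dots,O_n)$ that agree on $O_0$. Let $\mathsf P_t\ll\mathsf Q_t$ be the conditional laws of $O_t$ given the past. Then*
$$\mathrm{TV}(\mathsf P,\mathsf Q)\le5\Big(\frac12\,\mathbb E_{\mathsf Q}\sum_{t=1}^n\mathrm{KL}(\mathsf P_t\|\mathsf Q_t)\Big)^{1/2}.$$

*Proof.* All expectations are under $\mathsf Q$. Put
$$\xi_t=\sqrt{d\mathsf P_t/d\mathsf Q_t},\qquad h_t=1-\mathbb E[\xi_t\mid\text{past}],\qquad h=\mathbb E\sum_th_t .$$
Jensen's inequality gives $h_t\le\frac12\mathrm{KL}(\mathsf P_t\|\mathsf Q_t)$. Also, $\mathbb E[(\xi_t-1)^2\mid\text{past}]=2h_t$.

Let $S=\sum_t(\xi_t-1)$ and $U=\sum_t(\xi_t-1)^2$. Then $\mathbb EU=2h$. The sum $S+\sum_th_t$ is a martingale sum with second moment at most $2h$, so $\mathbb E|S|\le\sqrt{2h}+h$.

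If $U\le1/4$, then every $\xi_t\ge1/2$, and $\log\xi_t\ge(\xi_t-1)-(\xi_t-1)^2$. In this case $\prod_t\xi_t^2\ge1-2|S|-2U$. So in all cases $(1-\prod_t\xi_t^2)_+\le2|S|+4U$. Taking expectations gives
$$\mathrm{TV}(\mathsf P,\mathsf Q)\le2\sqrt{2h}+10h.$$
This is at most $5\sqrt h$ when $h\le1/25$. For larger $h$ the claim is trivial. ∎

### C.2 Proof of Theorem 3

Let $O_0$ consist of $\sigma$ and the learner's seed. Write $v'=\sigma\odot v$, and let $O_t=(\phi_t(Z,v'),v',b)$ be the observation in round $t$. Let $\mathsf P$ be the actual joint law.

Define $\mathsf Q$ by evaluating $\phi_t$ on an independent copy of $Z$ in every round. For each $\sigma$, the query $v'$ is uniform on the scaled cube and independent of $b$. Under $\mathsf Q$, therefore, $\sigma$ is independent of the seed and all observations.

**One round.** Fix a map $\phi$, and take $\sigma$ uniform. Then $v'$ is independent of $Z$, $y$ and the tie-breaking coins. Also, $\sigma,v',b$ are mutually independent. With $\Phi=\phi(Z,v')$, it follows that
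$$\mathbb E_\sigma\mathrm{KL}(\mathsf P_t\|\mathsf Q_t)=I(\Phi;\sigma,b\mid v').$$
Let $Z_y$ denote the selected columns of $Z$. Given $v'$, the pair $(\sigma,b)$ is determined by $Z_y$ and the coins. Since $y$ and the coins are independent of $(Z,v')$,
$$I(\Phi;\sigma,b\mid v')\le I(\Phi;Z_y\mid v',y).$$

Fix $v'$, and take any $k=\lfloor T/q\rfloor$ disjoint $q$-subsets $y_1,\dots,y_k$. The columns of $Z$ are independent, so
$$\sum_{l=1}^k I(\Phi;Z_{y_l})\le I(\Phi;Z)\le M.$$
Averaging over a uniform choice of these subsets gives $I(\Phi;Z_y\mid v',y)\le2qM/T$. In particular, the divergence is finite for each of the finitely many $\sigma$, so $\mathsf P_t\ll\mathsf Q_t$.

**All rounds.** Under $\mathsf Q$, the vector $\sigma$ is still uniform given the learner's history. The one-round bound thus applies to every term in Lemma 4, and
$$\mathrm{TV}(\mathsf P,\mathsf Q)\le5\sqrt{nqM/T}. \tag{6}$$

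**Prediction.** Let $\widehat F=F/\|F\|$, with $\widehat F=0$ where $F=0$. Since $2\langle F,b\rangle-\|F\|^2\le\langle\widehat F,b\rangle^2$,
$$\big(1-\mathrm{err}^\sigma_T(F)\big)_+\le\frac qd\,\mathbb E_{\mathcal D_\sigma}\langle\widehat F,b\rangle^2 .$$
Under $\mathsf Q$, the predictor is independent of $\sigma$. After averaging over $\sigma$, the test query is independent of $(Z,y)$, so $y$ is uniform given the predictor and its input. With $\bar x=\frac1T\sum_jx_j$, the inclusion probabilities of a uniform subset give
$$\mathbb E_y\,bb^\top\preceq\frac{XX^\top}{qT}+\bar x\bar x^\top.$$
We have $\mathbb E\|\bar x\|^2=d/T$ and the standard Gaussian bound $\mathbb E\|X\|^2\le(\sqrt T+\sqrt d)^2+1\le5T$. Hence
$$\mathbb E_{\mathsf Q}\big(1-\mathrm{err}^\sigma_T(F)\big)_+\le\frac5d+\frac qT.$$
The random variable on the left lies in $[0,1]$, so (6) transfers the bound to $\mathsf P$. Finally, $q/T\le\sqrt{nqM/T}$. The statement about sign-symmetric learners follows from Definition 2. ∎

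### C.3 Proof of Proposition 1

Identify $X$ with $\mathrm{vec}X$. Let $\Pi$ project onto the span of the $n$ training values of $X$, and put $J=2\Pi-I$.

Replacing the initial $U$ by $UJ$ preserves its law and all activations on training examples. The gradients with respect to $U$ have rows in the range of $\Pi$, so the final $U$ is also replaced by $UJ$. Given the data, the trained predictors $F(X,\cdot)$ and $F(JX,\cdot)$ therefore have the same law.

A test input $X$ has the same law as $JX$. Writing $b(X)$ for the label, we obtain $\mathbb E\|F-b(X)\|^2=\mathbb E\|F-b(JX)\|^2$. Consequently,
$$\mathbb E\|F-b(X)\|^2\ge\frac14\mathbb E\|b(X)-b(JX)\|^2=\frac dq-\mathbb E\|b(\Pi X)\|^2 .$$
Jensen's inequality gives $\mathbb E_y\|b(w)\|^2\le\|w\|^2/T$ for every $w$, and $\mathbb E\|\Pi X\|^2\le n$. Multiplying by $q/d$ proves the claim. ∎

## Appendix D. Proof details in Sections 3.1 and 3.4

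We prove Corollary 2. Theorem 1 is the case $T_{\max}=T$. Put $L'=\log T_{\max}$, and note that $d\ge C_0^2q^2L'^4$.

Index the examples by $k$. Except with probability $O(nT^{-1/2})$, they all satisfy (T1) and (T2), and
$$\|[v_1,\dots,v_n]\|\le2,\qquad \|[b_1,\dots,b_n]\|\le2\sqrt{d/q}. \tag{7}$$

**First step.** At $u=0$ all weights equal $1/T$. Lemma 3 with $\zeta=1/d$ gives $g_k(0)=(b_k,0)+O(d^{-1/2})$. By (7),
$$u_k:=W_1v_k=\eta_1(b_k+p_k,0)+O\big(\eta_1\sqrt{n/d}\big),\qquad p_k=\sum_{l\ne k}\langle v_l,v_k\rangle b_l ,$$
and $\|p_k\|\le4\sqrt{d/q}$.

The vector $p_k$ is independent of the Gaussian tokens of example $k$. So, except with probability $1/T$, all of these tokens satisfy $|\langle x_j,p_k\rangle|\le C\sqrt L\|p_k\|$, for every $k$. By (T1), $\langle x_j,b_k\rangle=(d/q)\mathbf 1\{j\in y_k\}+O(\sqrt{dL})$. Therefore
$$\langle z_j,u_k\rangle=\log(T/q)\,\mathbf 1\{j\in y_k\}+O\big(qL^{3/2}/\sqrt d\big),\qquad \|u_k\|\le1 .$$
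The error in the scores is $O(1/C_0)$. Thus every selected token has
$$s_i=\frac{1+O(1/C_0)}{2q},\qquad \rho_i-\bar\rho=\frac{1+O(1/C_0)}{4q}.$$

**Second step.** Apply Lemma 3 with $\zeta=1$. Since $\sqrt d\le d/q$, it gives
$$g_k(u_k)=\sum_{i\in y_k}c_iz_i+O(d/q),\qquad \frac d{9q^2}\le c_i\le\frac d{7q^2}.$$
By (2) and (T1),
$$\|g_k(u_k)\|\le C(d/q)^{3/2},\qquad \langle g_k(u_k),(0,v_k)\rangle\ge\frac{\kappa d^{3/2}}{10q}.$$
We have $W_2-W_1=\eta_2\sum_kg_k(u_k)v_k^\top$. Using $\kappa^2\ge1/(3q)$ and (7), we obtain
$$m(W_2-W_1)\ge\frac{\eta_2nd}{30q^2}=3L',\qquad \nu(W_2-W_1)\le CL'\sqrt{q/n}.$$
The first step contributes little, since $\|W_1\|_F\le C\eta_1\sqrt{nd/q}\le L$ and $|m(W_1)|\le\|W_1\|_F$. Hence
$$m(W_2)\ge2L',\qquad \nu(W_2)\le CL'\sqrt{q/n}.$$

**Test error.** Lemma 1 applies at every length $T'\in[T,T_{\max}]$ and gives
$$\mathrm{err}_{T'}(W_2)\le C\big(qL'^4/n+T_{\max}^{-2}+qT^{-1/4}\big).$$
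This is at most $\epsilon$, because $\epsilon\ge C_0qL'^4/n$ and $n\le T^{1/10}$. The total failure probability is at most $T^{-1/4}$. ∎

## Appendix E. Proof details in Section 3.2

Put
$$h=\eta d^2\le\Lambda^{-10},\qquad K=\eta dR\in[\Lambda^{12},2\Lambda^{12}],\qquad \delta=d^{-1/4}\le\Lambda^{-25},\qquad m_\star=\log(T\Lambda).$$
We use repeatedly that $L$ exceeds any fixed constant, that $q\le\Lambda/L$, and that $L\le m_\star\le2L$.

### E.1 Training on one example

**Lemma 5.** *Suppose $0\le m(W)\le2\Lambda^3$ and $\|W\|_F\le\Lambda^7$. Let $W'$ result from $R$ steps on an example that is typical for $W$. Then:*

1. $\|W'\|_F^2\le\|W\|_F^2+2\Lambda^{10}/d$.
2. $-1\le m(W')-m(W)\le2L/d$.
3. *If $m(W)\le m_\star$, then $m(W')-m(W)\ge1/(12d)$.*

*Proof.* Write $m=m(W)$. Since $\|v\|=1$, the steps take the form
$$u_0=Wv,\qquad u_{t+1}=u_t+\eta g(u_t),\qquad W'=W+(u_R-u_0)v^\top.$$
For $i\in y$, let $G_i$ and $H_i$ start at zero and have increments
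$$\Delta G_i=2\eta d\,c_i,\qquad \Delta H_i=\eta d\,s_0\rho_i .$$
Put $a_i=m+G_i+H_i$, and define the remainder $w_t$ by
$$u_t=u_0+\sum_i\Big(\frac{G_i}{2d}\,z_i+\frac{H_i}d\,(x_i,0)\Big)+w_t. \tag{8}$$

Steps 1 to 4 prove by induction that, at all times up to $R$,
$$|G_i|\le\Lambda^4,\qquad |H_i|\le\Lambda^4,\qquad \|w_t\|\le d^{-3/4}. \tag{IH}$$
This holds at time zero. Assume it holds through time $\tau<R$. In those four steps, sums over $t$ run over $0,\dots,\tau$, and the resulting bounds on $G_i,H_i,w_t$ hold through time $\tau+1$.

**Step 1: scores and increments.** At a time when (IH) holds, (8), (T1) and (T3) give
$$\|u_t\|\le\zeta:=\Lambda^8/\sqrt d .$$
They also show that each selected score equals $a_i+O(\delta)$ and each background score is $O(\delta)$. Hence Lemma 3 applies, and
$$\frac{s_i}{s_0}=\frac{e^{a_i+O(\delta)}}T,\qquad \Delta G_i=2hs_i\big(\rho_i-\bar\rho+O(\sqrt{L/d})\big). \tag{9}$$
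In particular, $|\Delta a_i|\le Ch\le1$.

**Step 2: an energy estimate.** By Lemma 3, $g$ is $Cd^2$-Lipschitz, so every step decreases the loss by at least $\frac\eta2\|g(u_t)\|^2$. The initial loss is at most $Cd$. By Cauchy–Schwarz,
$$\frac1R\sum_t\|g(u_t)\|\le\sqrt{\frac{Cd}{\eta R}}\le\frac{Cd}{\sqrt K}.$$
Equation (2) gives $\|\sum_ic_iz_i\|\ge\sqrt{d/q}\sum_i|c_i|$. Together with (5), this implies $\sum_i|c_i|\le C\sqrt q\,(\|g(u_t)\|/\sqrt d+1)$. Therefore
$$\frac1R\sum_t\sum_i|c_i|\le\sqrt d. \tag{10}$$
Summing the errors in (5) now gives
$$\|w_{\tau+1}\|\le C\eta R\zeta\sqrt d\le C\Lambda^{20}/d\le d^{-3/4}.$$
Put $\theta_t=\sum_is_i|\rho_i-\bar\rho|$. By (4) and (10),
$$\frac1R\sum_t\theta_t\le C\sqrt{L/d}. \tag{11}$$

**Step 3: storage stops once a token is found.** Let $a_-=\log(T/(8q))$, so that $1\le a_-\le L-1$. We always have $\bar\rho\le1/(4q)$, because $s_i(1/q-s_i)\le1/(4q^2)$.

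If $a_i\le a_-$, then (9) gives $s_i\le1/(4q)$, and hence $\rho_i-\bar\rho\ge1/(2q)$. At such times, $\Delta G_i\ge0$ and $\Delta H_i\ge0$.

Let $t_i$ be the first time at which $a_i>a_-$, possibly zero or infinite. Up to time $t_i$, we have $G_i,H_i\ge0$ and $m+H_i\le a_i\le\max(m,L)$.

From time $t_i$ on, we have $a_i\ge a_--1$, so $s_i\ge s_0/(Cq)$. Since $\sum_is_i(\rho_i-\bar\rho)=s_0\bar\rho$,
$$s_0s_i|\rho_i|\le s_i|\rho_i-\bar\rho|+s_0|\bar\rho|\le2\theta_t .$$
It follows that $(s_0\rho_i)^2\le s_0^2|\rho_i|\le Cq\theta_t$. By (11) and Cauchy–Schwarz, the total variation of $H_i$ after time $t_i$ is at most $CK\sqrt q\,(L/d)^{1/4}\le1$. We conclude that
$$a_i\ge0,\qquad H_i\ge-1,\qquad m+H_i\le\max(m,L)+1. \tag{12}$$
In particular, $|H_i|\le L+1$ and $G_i\ge-3\Lambda^3$.

**Step 4: the selection terms stay bounded.** By (3), $|\sum_i\Delta G_i|\le Chs_0$. At times when $\max_ia_i\ge2L$, equation (9) gives $s_0\le2/T$. All such steps together change $\sum_iG_i$ by at most $ChR/T=CKd/T\le1$.

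At any other time, (12) gives $G_i\le2L+1$ for every $i$, and the next step adds at most $1$ to the sum. Considering the last such time, if there is one, we obtain
$$\sum_iG_i\le q(2L+1)+2\le3qL. \tag{13}$$
Combined with $G_i\ge-3\Lambda^3$, this gives $|G_i|\le\Lambda^4$. The induction is complete.

**Step 5: the example is fitted.** Assume $m\le m_\star$. We claim that $\|\rho\|\le\Lambda^{-3}$ at some time $t\le R$. Suppose not.

We first show that all $a_i$ stay at most $a_+=\log(T\Lambda^4)$, as they are initially. Suppose that all are at most $a_+$ at some time, and that $a_i$ is within one step of $a_+$, meaning $a_i\ge a_+-Ch$. By (9),
$$s_j\le\big(1+O(h+\delta)\big)s_i\quad(j\in y),\qquad \tfrac12\Lambda^{-4}\le s_0/s_i\le2\Lambda^{-4}.$$
Hence $s_i\ge1/(2q)$ and $\Lambda^{-5}\le s_0\le2\Lambda^{-4}$.

We have $\|\rho\|_1>\Lambda^{-3}$ and $\sum_{j\in y}\rho_j=s_0\le\Lambda^{-3}/2$. So the negative coordinates of $\rho$ sum to at most $-\Lambda^{-3}/4$, and $\rho_{\min}\le-\Lambda^{-4}$. Also, $\rho_i\le\rho_{\min}+O(h+\delta)<0$ and $\bar\rho\ge(1-s_0)\rho_{\min}$. Therefore
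$$\rho_i-\bar\rho\le s_0\rho_{\min}+O(h+\delta)\le-\Lambda^{-9}+O(\Lambda^{-10}).$$
Both $\Delta G_i$ and $\Delta H_i$ are then negative, so $a_i$ does not cross $a_+$.

It follows that $s_0\ge1/(1+2q\Lambda^4)\ge\Lambda^{-5}$ at all times. But $\sum_i\Delta H_i=\eta d\,s_0^2$, so at time $R$,
$$\sum_iH_i\ge K\Lambda^{-10}\ge\Lambda^2>q(L+1).$$
This contradicts (12) and proves the claim.

By (2) and (3), $\|r\|/\sqrt d=\|\rho\|+O(\delta)$. The loss never increases, so $\|\rho\|\le2\Lambda^{-3}$ at time $R$. At that time $s_i\ge1/(2q)$ and $s_0\le2\sqrt q\,\Lambda^{-3}$, whence $s_i/s_0\ge\Lambda^{3/2}$. By (9), $a_i\ge m_\star+2$. By (12), $m+H_i\le m_\star+1$. Thus
$$m\le m_\star\quad\Longrightarrow\quad G_i\ge1\ \text{ at time $R$, for every }i\in y. \tag{14}$$

**Step 6: the effect on $W$.** We return to general $m$. Let $\Delta u=u_R-u_0$. By (8), (IH) and (T1),
$$m(W')-m(W)=\frac\kappa{\sqrt d}\langle\Delta u,(0,v)\rangle=\frac{\kappa^2}{2d}\Big(\sum_iG_i+\vartheta\Big),$$
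where
$$|\vartheta|\le C\kappa^{-1}\big(q\Lambda^4\sqrt{L/d}+\delta\big)\le\tfrac12 .$$
Statement 2 follows from (13), (IH) and $\kappa^2\le1/q$. Statement 3 follows from (14) and $\kappa^2\ge1/(3q)$.

For statement 1, equation (8) gives $\|\Delta u\|\le\Lambda^5/\sqrt d$. With (T3), it also gives
$$|\langle u_0,\Delta u\rangle|\le\frac{Cq\Lambda^4(m+1)}d+\zeta d^{-3/4}\le\frac{2\Lambda^8}d .$$
The identity $\|W'\|_F^2=\|W\|_F^2+2\langle u_0,\Delta u\rangle+\|\Delta u\|^2$ finishes the proof. ∎

### E.2 Proof of Theorem 2

Example $k+1$ is independent of $W^{(k)}$. By Lemma 2 and a union bound, each of the first $\lfloor d\Lambda^2\rfloor$ examples is typical for the matrix it meets, except with probability at most $d\Lambda^2T^{-1/2}\le T^{-1/4}$.

On this event, we claim that for all $k\le d\Lambda^2$,
$$\min\Big(\frac k{12d},\,m_\star-1\Big)\le m(W^{(k)})\le\frac{2Lk}d,\qquad \|W^{(k)}\|_F^2\le\frac{2\Lambda^{10}k}d .$$
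These bounds hold at $k=0$, and they imply the hypotheses of Lemma 5. The upper bounds propagate by statements 1 and 2. The lower bound propagates by statement 3 when $m(W^{(k)})\le m_\star$, and by statement 2 otherwise.

For $24dL\le k\le d\Lambda^2$, we therefore have
$$m(W^{(k)})\ge\log(T\Lambda)-1,\qquad \nu(W^{(k)})\le\Lambda^7/\sqrt d.$$
Lemma 1 gives $\mathrm{err}_T(W^{(k)})\le C\Lambda^{-2}\le\epsilon$. ∎
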